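\documentclass[a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{lmodern}
\usepackage{hyperref}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Bmax}{\overline{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\sloppy

\title{Cycle-free Routing of Hybrid Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fuel-optimal route of a hybrid vehicle may drive in circles to charge the battery. We ask for the best route that does not. Consumption functions are assumed to be piecewise linear, monotone and conservative, and every road can be driven without changing the charge. Let $\kappa\ge1$ be the factor by which charging cycles violate the cycle prevention condition of Schwan and Strehler. We show that $\kappa$ is the approximation threshold of the problem: ratio $(1+\varepsilon)\kappa$ is achievable in polynomial time, and under any fixed bound $\kappa\le\kappa_0$ with $\kappa_0>1$, every constant ratio below $\kappa_0$ is $\mathcal{NP}$-hard. If all profitable closed routes are known to have at most $L$ edges, ratio $1+\varepsilon$ is achievable in time $2^{O(L)}$ times a polynomial. Under the Exponential Time Hypothesis, time $2^{o(L)}$ does not even suffice to beat the threshold by a constant. Finally, for bounded $\kappa$, polynomially many battery levels per node preserve a near-optimal cycle-free route, whatever the capacity. For bounded $\kappa$, this yields an FPTAS on networks of bounded treewidth and, for fixed $\varepsilon$, a randomized scheme on planar networks with running time $2^{O(\sqrt L\log^2 n)}$ times a polynomial.
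\end{abstract}

\section{Introduction}

A hybrid vehicle can turn fuel into battery charge on one road and spend the charge on another. Schwan and Strehler~\cite{SS} observed a curious consequence: the route of least fuel consumption may contain cycles, driven only to fill the battery. They point out that such routes are unlikely to be accepted in practice. Their remedy is a condition on the network under which cycles never pay off, and under this condition they obtain a fully polynomial-time approximation scheme (FPTAS).

A navigation system, however, does not choose its network. The condition compares every cycle with every road, so a single efficient charging cycle can violate it. What should be suggested then to a driver who refuses to pass any junction twice? How much fuel does this refusal cost? Can the best acceptable route still be approximated, at least if the condition fails only slightly, or only on short cycles?

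In this paper, we make the absence of cycles a constraint on the route. This changes the problem. A partial route with less fuel and more charge no longer dominates another one, because it may have used nodes that are needed later.

We measure the failure of the condition by two numbers. The \emph{violation factor} $\kappa$ says how efficient a charging cycle can be, and a \emph{cycle bound} $L$ says how long a profitable one can be. In the model of Section~\ref{sec:prelim}, forbidding cycles costs at most a factor $\kappa$ in fuel, and the same number is the threshold for polynomial-time approximation. Hence an arbitrarily small constant violation already rules out an approximation scheme, unless $\mathcal P=\mathcal{NP}$.

These facts have short proofs. The main contribution consists of two exchange arguments that get past the threshold. The first gives a $(1+\varepsilon)$-approximation in time single-exponential in $L$, which is optimal under the Exponential Time Hypothesis (ETH). The second shows that, for bounded $\kappa$, a near-optimal cycle-free route survives in a battery expanded network of polynomial size. From it we derive schemes for networks of bounded treewidth and for planar networks.

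\section{Related Work}

Our model is that of~\cite{SS}, restricted to piecewise linear functions. From there we also take the idea of a battery expanded network and the technique of rounding fuel while keeping the charge exact, which builds on Hassin~\cite{Hassin}. Strehler, Merting and Schwan~\cite{SMS} add charging stations and give further conditions that exclude classes of cycles. Chau et al.~\cite{CET} plan routes of plug-in hybrids in pseudo-polynomial time. Dorfman et al.~\cite{DKTZ,DKTTZ} study electric cars, for which energy-gaining cycles also lead to optimal routes that are not simple. We are not aware of approximation guarantees for the best cycle-free route of a hybrid vehicle in a network where cycles pay off.

Without a battery, the counterpart of our problem is the shortest simple path problem with negative cycles. It is $\mathcal{NP}$-hard even if all negative cycles have two edges~\cite{AP,Kiraly}. This does not conflict with our results, since $L$ bounds all profitable closed routes that fit into the battery, including those that repeat a cycle. Our lower bounds rest on the hardness of two disjoint paths~\cite{FHW} and of longest paths~\cite{KMR}. The former was used for inapproximability by Bj\"orklund et al.~\cite{BHK}.

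Irnich and Villeneuve~\cite{IV} give labelling algorithms for walks without short cycles. Fluschnik et al.~\cite{FKR} find walks in which no colour recurs within $L$ steps in time $2^{O(L\log L)}n^{O(1)}$, and show that this is optimal under ETH. Like these authors, we keep a few representative endings of partial routes, an idea that goes back to Monien~\cite{Monien}. In our problem the order of the last nodes can be ignored. The planar scheme combines our expanded network with shifting in the style of Baker~\cite{Baker} and with the pattern covering theorem of Fomin et al.~\cite{FLMPPS}.

\section{Preliminaries}\label{sec:prelim}

An instance consists of a directed graph $G=(V,E)$ with $n$ nodes, a start $s$, a target $t\ne s$ reachable from $s$, a rational capacity $\Bmax$ and a rational initial charge $B_0\in[0,\Bmax]$. Loops and parallel edges are allowed. Each edge $e$ has a closed interval $I_e$ of possible battery \emph{gains} and a fuel function $\varphi_e:I_e\to\mathbb R_{\ge0}$. In the notation of~\cite{SS}, the strategy $\alpha$ has gain $g=-c_{b,e}(\alpha)$ and fuel $\varphi_e(g)=c_{f,e}(\alpha)$. We make three assumptions throughout.
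\begin{enumerate}
\item Each $\varphi_e$ is continuous, non-decreasing and piecewise linear. It is given by its rational breakpoints, including the ends of $I_e$.
\item We have $0\in I_e$ for all $e$. This is \textsc{Cycle prevention condition~I} of~\cite{SS}.
\item Consumption is \emph{conservative}: a cycle driven without fuel has negative total gain.
\end{enumerate}
Let $\rho$ be the largest slope of any $\varphi_e$. We assume $\rho>0$, as otherwise we have an ordinary shortest path problem. We write $|\mathcal I|$ for the encoding length of the instance and $x^+=\max\{x,0\}$. The accuracy $\varepsilon$ is a rational number in $(0,1]$.

\begin{definition}
A \emph{route} $R$ is a sequence of \emph{steps} $(e_1,g_1),\dots,(e_k,g_k)$ whose edges form a walk, with $g_i\in I_{e_i}$. Its fuel is $f(R)=\sum_i\varphi_{e_i}(g_i)$, its gain is $g(R)=\sum_i g_i$, and $|R|=k$. It is \emph{feasible from} $b$ if $b+g_1+\dots+g_i\in[0,\Bmax]$ for $i=0,\dots,k$. It is \emph{cycle-free} if it visits no node twice.
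\end{definition}

For routes starting in $s$, feasible means feasible from $B_0$ unless stated otherwise. By $R[i,j]$ we denote the steps $i+1,\dots,j$. Our problem is to find a feasible cycle-free $s$-$t$-route of minimum fuel. The minimum is denoted by $\OPT$, and all approximation ratios refer to it.

\begin{definition}
The \emph{violation factor} is the least $\kappa\ge1$ such that
\begin{equation}\label{eq:kappa}
\rho\, g(C)\le\kappa f(C)\qquad\text{for every closed route }C.
\end{equation}
A closed route $C$ is \emph{profitable} if it is feasible from some charge and $f(C)<\rho\,g(C)$. An integer $L\ge1$ is a \emph{cycle bound} if every profitable closed route has at most $L$ steps.
\end{definition}

In our notation, \textsc{Cycle prevention condition~II} of~\cite{SS} demands $f(C)>\rho|g(C)|$ for all cycles and all gains. It implies that $\kappa=1$ and that $L=1$ is a cycle bound. Whenever we use $L$, it is part of the input. A valid value follows from energy losses.

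\begin{remark}\label{rem:L}
Suppose there are $\lambda\ge0$, $\mu>0$ and node heights $h$ with $\varphi_e(g)-\lambda g+h(u)-h(v)\ge\mu$ for all $e=(u,v)$ and $g\in I_e$. That is, every road dissipates at least $\mu$. A profitable $C$ has $g(C)>0$, so $\mu|C|\le f(C)<\rho\,g(C)\le\rho\Bmax$. Hence every integer $L\ge\max\{1,\rho\Bmax/\mu\}$ is a cycle bound.
\end{remark}

Schwan and Strehler ask for a cycle prevention condition that can be checked efficiently. In the present model, standard arguments on node potentials show that their own condition is one.

\begin{lemma}\label{lem:kappa}
The violation factor is finite and computable in polynomial time. \textsc{Cycle prevention condition~II} can be checked in polynomial time.
\end{lemma}

\begin{proof}
Closed routes decompose into cycles. So~\eqref{eq:kappa} holds with $x$ in place of $\kappa$ if and only if the edge weights $\min_g(x\varphi_e(g)-\rho g)$ create no negative cycle. These minima are attained at breakpoints. There are finitely many cycles with gains at breakpoints, and those without fuel have negative gain, so some $x$ works. The least $x\ge1$ is the optimum of the linear program with constraints $x\varphi_e(g)-\rho g\ge\pi(v)-\pi(u)$ for all edges $e=(u,v)$ and breakpoints $g$.

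Similarly, condition~II holds if and only if all cycles are positive under each of the two weightings $\min_g(\varphi_e(g)\pm\rho g)$.
\end{proof}

\section{Removing Cycles from Routes}

We begin with an example. Fix a rational $\kappa_0\ge1$ and consider two types of roads of length $\ell>0$:
\begin{align*}
\text{a \emph{charging road} has}\quad& I_e=[0,\ell], &\varphi_e(g)&=\ell+g,\\
\text{an \emph{ordinary road} has}\quad& I_e=[-\ell,0], &\varphi_e(g)&=2\kappa_0(\ell+g).
\end{align*}
In a network built from both types we have $\rho=2\kappa_0$, and every step satisfies $\rho g\le\kappa_0\varphi_e(g)$. Thus $\kappa\le\kappa_0$. Every step also satisfies $\varphi_e(g)-g\ge\ell$, so consumption is conservative.

Now join $s$ to $t$ by an ordinary road of length $1$, attach a charging loop of length $1$ to $s$, and let $B_0=0$ and $\Bmax=1$. With one turn of the loop, the trip needs $2$ units of fuel. Without it, the trip needs $2\kappa_0$. We show that this is the worst case.

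\begin{lemma}\label{lem:erase}
Let $R$ be feasible from $b$.
\begin{enumerate}
\item[(a)] From any $b'\in[0,\Bmax]$, the edges of $R$ can be driven feasibly with fuel at most $f(R)+\rho(b-b')^+$.
\item[(b)] Let $C_1,\dots,C_\nu$ be closed subroutes of $R$ that share no step. After their deletion, the remaining edges can be driven feasibly from $b$ with fuel at most
\[
f(R)+\sum_{l=1}^{\nu}\bigl(\rho\,g(C_l)^+-f(C_l)\bigr).
\]
\end{enumerate}
The new gains can be computed in polynomial time.
\end{lemma}

\begin{proof}
(a) Let $b_0,\dots,b_k$ be the charges along $R$. Put $b_0'=b'$ and let $b_i'$ be the point of $[0,\Bmax]$ nearest to $b'_{i-1}+g_i$. The new gain $g_i'=b_i'-b_{i-1}'$ lies between $0$ and $g_i$, hence in $I_{e_i}$. If $b'\ge b$, induction gives $b_i'\ge b_i$ and $g_i'\le g_i$, so no step needs more fuel. If $b'<b$, induction gives $b_i'\le b_i$ and $g_i'\ge g_i$. The additional fuel is then at most $\rho\sum_i(g_i'-g_i)=\rho\bigl((b-b')-(b_k-b_k')\bigr)\le\rho(b-b')$.

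(b) Delete the subroutes from the last to the first. When $C_l$ is deleted, everything up to its end is still unchanged. The part behind it now starts with a charge that is lower by $g(C_l)$, and we apply~(a) to this part.
\end{proof}

The \emph{standard erasure} of a walk starts at its first node, jumps to the last occurrence of this node, takes the next edge, and repeats. The skipped parts are closed and share no step, and what remains is cycle-free. By~\eqref{eq:kappa}, each term of the sum in~(b) is at most $(\kappa-1)f(C_l)$. This gives the following bound, which the example attains.

\begin{corollary}\label{cor:price}
Every feasible $s$-$t$-route $R$ can be turned into a feasible cycle-free one with fuel at most $\kappa f(R)$, in time polynomial in $|\mathcal I|$ and the size of $R$.
\end{corollary}

To obtain an algorithm, we round fuel as in~\cite{SS}. Given a unit $\theta\ge0$, an edge $e$ and an integer $j\ge0$, let
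\[
\gamma_e(j)=\max\{g\in I_e:\varphi_e(g)\le j\theta\}.
\]
If this set is nonempty, we call $(e,j)$ a \emph{move} of \emph{weight} $j$. The move is applicable at charge $b$ if $b+\gamma_e(j)\ge0$, and it leads to charge $\min\{\Bmax,b+\gamma_e(j)\}$. It then defines a feasible step with fuel at most $j\theta$. For $\theta>0$, \emph{rounding} a step $(e,g)$ means replacing it by the move $(e,\lceil\varphi_e(g)/\theta\rceil)$, whose value $\gamma$ is at least $g$. Rounding all steps of a feasible route keeps it feasible and lowers no charge.

We also need an estimate of $\OPT$. Once the edges and the linear pieces of a cycle-free route are fixed, the best gains solve a linear program of polynomial size. So $\OPT$ is attained, and it is either $0$ or lies in $[2^{-\beta},2^\beta]$ with $\beta=\poly(|\mathcal I|)$.

The case $\OPT=0$ is settled with $\theta=0$. We run $n-1$ Bellman--Ford rounds that maximize the charge, using moves of weight $0$. They reach $t$ if $\OPT=0$, and if they reach $t$, Corollary~\ref{cor:price} gives a cycle-free route without fuel. In the other case, all our algorithms try every power of two $\Omega$ in the above range and return the best route found. \emph{From now on, we analyse them for the value with $\Omega\le\OPT<2\Omega$.}

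\begin{theorem}\label{thm:kappa}
A feasible cycle-free $s$-$t$-route with fuel at most $(1+\varepsilon)\kappa\,\OPT$ can be found in time $\poly(|\mathcal I|,1/\varepsilon)$.
\end{theorem}

\begin{proof}
Let $\theta=\varepsilon\Omega/n$. For all $v\in V$, $i<n$ and $j\le 2n/\varepsilon+n$, compute the highest charge with which $v$ can be reached by $i$ moves of total weight $j$, cycles being allowed. Since a higher charge never hurts, this is a dynamic program over $i$. Rounding an optimal cycle-free route shows that $t$ has an entry with $j\theta\le\OPT+n\theta\le(1+\varepsilon)\OPT$. Apply Corollary~\ref{cor:price} to the lightest entry at $t$.
\end{proof}

\section{Complexity Considerations}

The algorithm of Theorem~\ref{thm:kappa} ignores the constraint until its very last step. Nevertheless, its ratio cannot be improved, and the two road types of the example suffice to show this.

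\begin{theorem}\label{thm:hard}
Fix rationals $1\le r<\kappa_0$ and consider instances with affine functions, $B_0=0$, $\Bmax=1$ and $\kappa\le\kappa_0$.
\begin{enumerate}
\item[(a)] It is $\mathcal{NP}$-hard to achieve ratio $r$, even if only one edge admits a positive gain.
\item[(b)] Under ETH, ratio $r$ cannot be achieved in time $2^{o(L)}\poly(|\mathcal I|)$.
\item[(c)] Unless $\mathcal P=\mathcal{NP}$, ratio $r$ cannot be achieved in polynomial time even if every edge has a reverse edge with the same function.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Given a digraph $H$ with $k$ nodes and distinct nodes $s_1,t_1,s_2,t_2$, it is $\mathcal{NP}$-hard to decide whether $H$ has node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$~\cite{FHW}. Make every edge of $H$ an ordinary road of length $\delta=(1/r-1/\kappa_0)/k$. Add a charging road $(t_1,s_2)$ and an ordinary road $(t_2,t)$ to a new node $t$, both of length $1$. Let $s=s_1$.

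If the two paths exist, we drive them with gain $0$, fill the battery between them and empty it on the last road. This needs less than $2+2\kappa_0\delta k=2\kappa_0/r$ units of fuel. If they do not exist, no cycle-free $s$-$t$-route contains the charging road. The battery stays empty, and the last road alone needs $2\kappa_0$. Ratio $r$ distinguishes the two cases.

(b) The reduction in~\cite{FHW} turns a 3-CNF formula into a digraph of linear size (see also~\cite{BHK}). By the sparsification lemma~\cite{IPZ}, ETH therefore excludes time $2^{o(k)}$ for two disjoint paths. In the instance above, Remark~\ref{rem:L} applies with $\lambda=1$, $h=0$ and $\mu=\delta$. So $L=\lceil2\kappa_0/\delta\rceil=O(k)$ is a cycle bound.

(c) Unless $\mathcal P=\mathcal{NP}$, a longest path in an undirected graph $H$ cannot be approximated within any constant factor in polynomial time~\cite{KMR}. Try all possibilities for its number $k\ge1$ of edges and its ends $s,u$. Make every edge of $H$ a two-way charging road of length $1/k$, and join $u$ to a new node $t$ by a two-way ordinary road of length $1$. For the right choice, $\OPT\le2$. A cycle-free route with $xk$ edges in $H$ reaches $u$ with charge at most $x$, and then needs at least $2\kappa_0(1-x)$ units of fuel. Fuel at most $2r$ thus yields a path in $H$ with at least $(1-r/\kappa_0)k$ edges.
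\end{proof}

If $\kappa$ is not bounded, a simple network structure does not help either. Treewidth and planarity always refer to the underlying undirected graph.

\begin{theorem}\label{thm:partition}
Without a bound on $\kappa$, every constant ratio $r\ge1$ is $\mathcal{NP}$-hard to achieve, even on planar networks of bounded treewidth with affine functions.
\end{theorem}

\begin{proof}
We may take $r$ integral. Let positive integers $c_1,\dots,c_k$ with even sum $2S$ be an instance of \textsc{Partition}. A \emph{supply} $c$ is an edge with $I_e=[0,c]$ and $\varphi_e=1$. A \emph{demand} $c$ is an edge with $I_e=[-c,0]$ and $\varphi_e(g)=1+rn(c+g)$, where $n$ is the final number of nodes.

Take two directed paths $x_0,\dots,x_k$ and $y_0,\dots,y_k$. For each $i$, add a supply $c_i$ from a new node $u_i$ to a new node $u_i'$, and edges $(x_{i-1},u_i)$, $(y_{i-1},u_i)$, $(u_i',x_i)$, $(u_i',y_i)$. Add a \emph{return path} from $x_k$ to $y_0$ consisting of a demand $S$, a supply $3S$ and a demand $S$. Finally, add a demand $3S$ from $y_k$ to $t$. All other edges are supplies $0$. Let $s=x_0$, $B_0=0$ and $\Bmax=3S$. The network is a planar strip of constant width with one additional path in its outer face.

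Given a partition, we collect one half before the return path and the other half after it. All demands are met from the battery, and the fuel is less than $n$.

Suppose there is no partition, and consider a feasible cycle-free $s$-$t$-route. If it avoids the return path, it collects at most $2S$ for a demand of $3S$. If it collects less than $S$ before the return path, it misses the first demand by at least $1$. Otherwise the items visited before the return path sum to at least $S+1$. Then at most $3S+(S-1)$ is available for the last two demands, which total $4S$. In every case the fuel is at least $rn$.
\end{proof}

\section{Constructing an Approximation Scheme}

We now match the lower bound of Theorem~\ref{thm:hard}(b). A closed subroute with more than $L$ steps can be erased at no cost. Therefore, when we exchange one partial route for another, only its last $L$ nodes and the next $L$ nodes of the continuation have to be kept apart. Erasing a cycle interferes with rounding, however, because the shortened route has to be rounded anew. We handle this by a small penalty per step in the analysis.

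The \emph{tail} of a route is the set of the at most $L$ nodes immediately before its last node. We use a family $\mathcal U$ of subsets of $V$ with the following property: for all disjoint $X,Y\subseteq V$ with $|X|,|Y|\le L$, some $U\in\mathcal U$ contains $X$ and avoids $Y$. The universal sets of Naor, Schulman and Srinivasan~\cite{NSS} provide such a family of size $2^{O(L)}\log n$ in time $2^{O(L)}n\log n$. If $2L>n$, we take all subsets.

Let $\theta=\varepsilon\Omega/n^2$ and $J=\lceil3n^2/\varepsilon\rceil$. The algorithm fills a table with cells $(i,v,j,U)$, where $i<n$, $v\in V$, $j\le J$ and $U\in\mathcal U$. Layer $i=0$ holds the empty route at $s$. The \emph{candidates} for layer $i$ are the routes stored in layer $i-1$, each extended by one applicable move to a node that it has not visited. Cell $(i,v,j,U)$ considers the candidates that end in $v$, have total weight $j$ and have their tail in $U$. If there are any, it stores one of highest final charge. In the end, we return a stored route to $t$ of least weight.

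\begin{theorem}\label{thm:fpt}
Given a cycle bound $L$, a feasible cycle-free $s$-$t$-route with fuel at most $(1+\varepsilon)\OPT$ can be found deterministically in time $2^{O(L)}\poly(|\mathcal I|,1/\varepsilon)$, for any value of $\kappa$.
\end{theorem}

\begin{proof}
All stored routes are feasible and cycle-free, and the running time is clear from the size of the table. Among the feasible cycle-free $s$-$t$-routes, let $P$ minimize
\[
f(P)+n\theta\,|P|.
\]
Let $v_0,\dots,v_k$ be its nodes and $b_0,\dots,b_k$ its charges. Let $j_i$ be the weight of its first $i$ steps after rounding. Comparison with an optimal route gives $f(P)\le\OPT+n(n-1)\theta$. Hence
\[
j_k\theta\le f(P)+n\theta\le\OPT+\varepsilon\Omega,
\]
and in particular $j_k\le J$. So the case $i=k$ of the following claim proves the theorem.

\emph{For every $i\le k$, layer $i$ stores a route to $v_i$ that has weight $j_i$, has final charge at least $b_i$, and avoids $v_{i+1},\dots,v_k$.}

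This is clear for $i=0$. For $i\ge1$, extend the route given by the claim for $i-1$ by the rounded $i$-th step of $P$. We get a candidate $Q'$ with all the stated properties. Choose $U\in\mathcal U$ that contains the tail of $Q'$ and no $v_h$ with $i<h\le i+L$. Then cell $(i,v_i,j_i,U)$ stores a route $Q$ with final charge at least $b_i$. It remains to show that $Q$ avoids $v_{i+1},\dots,v_k$.

Suppose not, and let $v_h$ be the first node of $Q$ that is among them. By Lemma~\ref{lem:erase}(a), we can continue $Q$ along the edges of $P[i,k]$. This gives a feasible $s$-$t$-route $W$ with $k$ steps and
\[
f(W)\le j_i\theta+f(P[i,k])<f(P)+n\theta.
\]
Let $C$ be the part of $W$ between its two visits to $v_h$. If $v_h$ is not in the tail of $Q$, then $C$ contains more than $L$ steps of $Q$. If it is, then $v_h\in U$ and so $h>i+L$. In both cases $|C|>L$. Thus $C$ is not profitable, and since it is feasible from its initial charge, $f(C)\ge\rho\,g(C)^+$.

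By Lemma~\ref{lem:erase}(b), deleting $C$ yields a feasible $s$-$t$-route with fuel less than $f(P)+n\theta$ and at most $k-1$ steps. It is cycle-free by the choice of $v_h$. This contradicts the choice of $P$.
\end{proof}

For $L=1$, we recover the guarantee of the FPTAS of~\cite{SS} in our model. The scheme remains fully polynomial as long as $L=O(\log n)$.

\section{A Sparse Battery Expanded Network}

A large battery makes $L$ large, and then we would like to exploit the structure of the road network instead. A route may cross a small separator several times, so a dynamic program over separators has to guess the charge at each crossing. We therefore need a short list of possible charges for each node.

Uniformly spaced levels, which are suggested in~\cite{SS}, do not provide such a list in general. The fuel $\OPT$ can be tiny compared with $\rho\Bmax$, and then the fine grid needed for rounding has exponentially many points. We first pass to this grid and then show that few of its points matter.

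\subsection{Rounding the charge}

Fix $\theta>0$ and put
\[
\sigma=\theta/\rho,\qquad K=\lceil\Bmax/\sigma\rceil,\qquad z_0=\lceil B_0/\sigma\rceil,\qquad a_e(j)=\lceil\gamma_e(j)/\sigma\rceil.
\]
On the grid, a move $(e,j)$ changes an integer \emph{level} $z\le K$ to $\min\{K,z+a_e(j)\}$. A \emph{run} from $(u,z)$ is a sequence of moves along a walk from $u$ that starts at level $z$ and keeps all levels non-negative. For any sequence $C$ of moves, $w(C)$ is its total weight and $a(C)$ is the sum of its values $a_e(j)$.

\begin{lemma}\label{lem:grid}
\begin{enumerate}
\item[(a)] There is a cycle-free run from $(s,z_0)$ to $t$ of weight at most $\OPT/\theta+n$.
\item[(b)] A run from $(s,z_0)$ with $k<n$ moves of weights $j_1,\dots,j_k$ can be turned in polynomial time into a feasible route on the same edges whose $i$-th step needs fuel at most $j_i\theta+\rho x_i$, where $x_i\ge0$ and $\sum_i\rho x_i\le n\theta$.
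\item[(c)] Every sequence $C$ of moves along a closed walk satisfies $a(C)\le\kappa\,w(C)+|C|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Round the steps of an optimal route with charges $b_i$. By induction, the levels satisfy $\sigma z_i\ge b_i\ge0$.

(b) Let $z_i$ be the levels and $\gamma_i$ the value $\gamma$ of the $i$-th move. Put $b_0=B_0$, let $b_i$ be the point of $[0,\Bmax]$ nearest to $b_{i-1}+\gamma_i$, and let $x_i=(-b_{i-1}-\gamma_i)^+$. The gain $b_i-b_{i-1}$ lies between $0$ and $\gamma_i$ and is at most $\gamma_i+x_i$. So it is admissible and needs fuel at most $j_i\theta+\rho x_i$.

Let $d_i=(\sigma z_i-b_i)^+$. We claim that $d_i+x_i\le d_{i-1}+\sigma$. If $b_{i-1}+\gamma_i>\Bmax$, then $x_i=0$ and $d_i\le\sigma K-\Bmax\le\sigma$. Otherwise $b_i=b_{i-1}+\gamma_i+x_i$, whence $\sigma z_i-b_i+x_i\le d_{i-1}+\sigma$. This gives the claim if $x_i=0$. If $x_i>0$, then $b_i=0$ and $d_i=\sigma z_i-b_i$, so it gives the claim as well. Summing and using $d_0\le\sigma$ yields $\sum_ix_i\le n\sigma$.

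(c) The closed route with the gains $\gamma_e(j)$ has fuel at most $\theta w(C)$. By~\eqref{eq:kappa}, its gain is at most $\kappa\sigma w(C)$. After division by $\sigma$, rounding up adds at most $1$ per move.
\end{proof}

\subsection{Selecting the levels}

Let $J=\lceil2\Omega/\theta\rceil+n$ and $\Delta=\lceil\kappa J\rceil+n$. By Lemma~\ref{lem:grid}(a), a lightest cycle-free run to $t$ has weight at most $J$. By~(c), all the cycles in a run of that weight with fewer than $n$ moves together gain at most $\Delta$. This suggests that, away from an empty battery, the best cycle-free run stays within $\Delta$ of levels that can be computed without regard to cycles.

An \emph{anchor} is the pair $(s,z_0)$ or a pair $(u,z)$ with $u\in V$ and $0\le z\le\min\{\Delta,K\}$. A run is \emph{high} if all its levels after the initial one exceed $\Delta$. For every anchor, node $v$, number of moves $1\le i<n$ and weight $j\le J$, we compute the largest final level $M$ of a high run with these data, if one exists. Cycles are allowed here, so this is the same kind of dynamic program as in Theorem~\ref{thm:kappa}.

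Let $Z(v)$ consist of $z_0$, of $0,\dots,\Delta$, and of $M-\Delta,\dots,M$ for all values $M$ computed for $v$, restricted to $[0,K]$. Then $|Z(v)|=O(n^2J\Delta^2)$, independently of the capacity.

\begin{theorem}\label{thm:levels}
Among the cycle-free runs from $(s,z_0)$ to $t$ of minimum weight, there is one whose level at each of its nodes $v$ belongs to $Z(v)$.
\end{theorem}

\begin{proof}
Among these runs, choose $P$ with the least number $k$ of moves and, subject to this, with lexicographically largest reversed level sequence $(z_k,\dots,z_1)$. Let $v_0,\dots,v_k$ be its nodes. Only indices $i\ge1$ with $z_i>\Delta$ need attention. Fix one.

Let $p<i$ be the last index with $z_p\le\Delta$, or $p=0$ if there is none. Then $(v_p,z_p)$ is an anchor and $P[p,i]$ is high. Let $Q$ be a high run from this anchor to $v_i$ with the same weight and number of moves as $P[p,i]$, and with largest final level $M$. We have $M\ge z_i$, and we are done if $M\le z_i+\Delta$. So suppose that $M>z_i+\Delta$.

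Replace $P[p,i]$ by $Q$. The result is a run $W$ with $k$ moves and weight $w(P)\le J$. Its levels $z_0',\dots,z_k'$ satisfy $z_i'=M>z_i$ and $z_l'\ge z_l$ for $l>i$. By the choice of $P$, the run $W$ is not cycle-free. We show that deleting moves from $W$ gives a cycle-free run to $t$. This run has fewer than $k$ moves and weight at most $w(P)$, a contradiction.

Let $m$ be the first position at which $W$ visits one of $v_i,\dots,v_k$, say $v_h$. Then $p<m\le i\le h$, and $C_0=W[m,h]$ is closed, possibly empty. A move raises the level by at most its value $a$. Applying this to $W[m,i]$ and to $P[i,h]$ gives
\begin{equation}\label{eq:C0}
a(C_0)\ge(M-z_m')+(z_h-z_i)>\Delta+z_h-z_m'.
\end{equation}
Let $C_1,\dots,C_\nu$ be the nonempty closed parts removed by the standard erasure of $W[0,m]$, and let $D=\sum_{l\ge1}a(C_l)^+$. As $C_0,\dots,C_\nu$ share no move, Lemma~\ref{lem:grid}(c) gives
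\begin{equation}\label{eq:D}
a(C_0)^++D\le\kappa J+n\le\Delta.
\end{equation}

Now follow $W[0,m]$, skipping $C_1,\dots,C_\nu$, and compare the levels with those of $W$. Skipping $C_l$ enlarges the deficit by at most $a(C_l)^+$, and a common move does not enlarge it. So the deficit never exceeds $D$. Before the first skipped part, there is no deficit. Each $C_l$ with $l\ge1$ ends after position $p$, because $W[0,p]$ is cycle-free. Hence all later positions lie in $(p,m]$, where the levels of $W$ exceed $\Delta\ge D$. The shortened sequence is therefore a run.

By~\eqref{eq:C0} and~\eqref{eq:D}, it reaches $v_h$ with level at least $z_m'-D>z_h$. Thus we can append $P[h,k]$. The resulting run is cycle-free, since $W$ visits none of $v_i,\dots,v_k$ before position $m$.
\end{proof}

The \emph{sparse expansion} has a \emph{copy} $(v,i,z)$ of $v$ for all $0\le i<n$ and $z\in Z(v)$. A move $(e,j)$ with $e=(u,v)$ and $j\le J$ gives an arc of weight $j$ from $(u,i-1,z)$ to $(v,i,\min\{K,z+a_e(j)\})$ whenever both copies exist. We say that this arc has \emph{position} $i$. The expansion is acyclic, has $N=\poly(n,\kappa,J)$ nodes, and its paths are runs. Such a run is cycle-free if and only if it uses at most one copy of each node.

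\subsection{Bounded treewidth and planar networks}

\begin{lemma}\label{lem:tw}
Let $A\subseteq V$ induce a subgraph of treewidth at most $\tau$, where $\tau\ge1$. Let $x,y$ be copies of different nodes of $A$. For any rational arc weights, a lightest cycle-free $x$-$y$-path of the expansion that uses only copies of nodes in $A$ can be found in time $N^{O(\tau)}$ times a polynomial in the size of the weighted expansion.
\end{lemma}

\begin{proof}
We choose at most one copy of each node of $A$, including $x$ and $y$, and a set of arcs between chosen copies. We require in- and out-degree $(0,1)$ at $x$, $(1,0)$ at $y$, and $(1,1)$ at all other chosen copies. Since the expansion is acyclic, these arc sets are exactly the desired paths.

A tree decomposition of width $O(\tau)$ can be found in time $2^{O(\tau)}n^{O(1)}$. We run the usual dynamic program in which every edge is introduced once~\cite[Chapter~7]{Cygan}. For each node of a bag it records the chosen copy, if any, and its two degrees so far. It checks the degrees when the node is forgotten. There are $(4N+1)^{O(\tau)}$ states per bag.
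\end{proof}

\begin{theorem}\label{thm:tw}
On networks of treewidth $\tau$, a feasible cycle-free $s$-$t$-route with fuel at most $(1+\varepsilon)\OPT$ can be found in time $(n\kappa/\varepsilon)^{O(\tau)}\poly(|\mathcal I|)$. No cycle bound is needed.
\end{theorem}

\begin{proof}
Take $\theta=\varepsilon\Omega/(2n)$, so that $J=O(n/\varepsilon)$. Apply Lemma~\ref{lem:tw} with $A=V$, $x=(s,0,z_0)$ and every copy $y$ of $t$. By Theorem~\ref{thm:levels}, this finds a lightest cycle-free run. By Lemma~\ref{lem:grid}(a) and~(b), it yields a route with fuel at most $\OPT+2n\theta$.
\end{proof}

For bounded $\tau$ and polynomially bounded $\kappa$, this is an FPTAS. By Theorem~\ref{thm:partition}, $\kappa$ cannot be replaced by $\log\kappa$ in the running time unless $\mathcal P=\mathcal{NP}$.

For planar networks we use the following result of Fomin et al.~\cite[Theorem~1]{FLMPPS}. Given a planar graph on $n$ nodes and an integer $k$, one can sample in polynomial time a node set $A$ that induces a subgraph of treewidth $O(\sqrt k\log k)$, such that each connected set of at most $k$ nodes lies in $A$ with probability at least $\bigl(2^{O(\sqrt k\log^2k)}n^{O(1)}\bigr)^{-1}$. Our route may be long, so we cut it into short pieces and pay in advance for the cycles that may arise at the cuts.

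\begin{theorem}\label{thm:planar}
Given a planar network and a cycle bound $L$, a feasible cycle-free $s$-$t$-route with fuel at most $(1+\varepsilon)\OPT$ can be found with probability at least $1/2$ in time
\[
(n\kappa/\varepsilon)^{O(\sqrt{\kappa L/\varepsilon}\,\log n)}\poly(|\mathcal I|).
\]
For bounded $\kappa$ and fixed $\varepsilon$, this is $2^{O(\sqrt L\log^2n)}\poly(|\mathcal I|)$.
\end{theorem}

\begin{proof}
Take $\theta=\varepsilon\Omega/(4\kappa n)$ and $q=\lceil4\kappa/\varepsilon\rceil$. Divide the positions $1,2,\dots$ into blocks of $2L$ consecutive positions, numbered from $0$. For $c\in\{0,\dots,q-1\}$, mark the blocks whose number is $c$ modulo $q$, and multiply the weights of all arcs at marked positions by $\kappa$. Cutting a path of the expansion in the middle of each marked block gives \emph{pieces} of at most $2Lq$ moves. Call a path from $(s,0,z_0)$ to a copy of $t$ \emph{admissible} if each of its pieces is cycle-free.

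The run $P$ of Theorem~\ref{thm:levels} is admissible. Every position is marked for exactly one $c$, so for some $c$ the modified weight of $P$ is at most
\[
(1+\kappa/q)\,w(P)\le(1+\varepsilon/4)(\OPT/\theta+n).
\]

Conversely, take an admissible path of modified weight $w'$. Convert it into a feasible route by Lemma~\ref{lem:grid}(b), and apply Lemma~\ref{lem:erase}(b) to the standard erasure. An erased part that is not profitable causes no additional fuel. A profitable part $C$ causes at most $(\kappa-1)f(C)$. Since the pieces are cycle-free, $C$ contains the two steps next to some cut. Since $|C|\le L$, it lies within the marked block around this cut. So the final fuel is at most the fuel of the unmarked steps plus $\kappa$ times the fuel of the marked steps, which is at most $\theta w'+\kappa n\theta$. If $w'$ is at most the modified weight of $P$ for the above $c$, the fuel is at most
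\[
\bigl((1+\varepsilon/4)^2+\varepsilon/4\bigr)\OPT\le(1+\varepsilon)\OPT.
\]

It remains to find such a path. Let $k=\min\{n,2Lq+1\}$ and sample $n^{O(\sqrt k\log k)}$ sets $A$ independently. With probability at least $1/2$, each of the fewer than $n$ pieces of $P$ lies within one of them. For every $c$, every sample and every pair of copies that can be the ends of a piece, apply Lemma~\ref{lem:tw} with the modified weights. For each $c$, a shortest path computation then combines the pieces found into a lightest admissible path. The total time is $N^{O(\sqrt k\log k)}\poly(|\mathcal I|)$, where $N=\poly(n\kappa/\varepsilon)$.
\end{proof}

The instances in the proof of Theorem~\ref{thm:hard}(b) have $L=O(n)$. Hence the running time of Theorem~\ref{thm:planar} is impossible on general networks, unless ETH fails for randomized algorithms.

\section{Conclusions and Future Work}

We studied the best cycle-free route of a hybrid vehicle in networks where cycles would save fuel. The factor $\kappa$ by which the cycle prevention condition fails is both the worst-case price of forbidding cycles and the threshold for polynomial-time approximation. We obtained ratio $1+\varepsilon$ in time single-exponential in a cycle bound. For bounded $\kappa$, a sparse battery expansion gave further schemes for networks of bounded treewidth and for planar networks.

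We have not determined the polynomial-time threshold on planar networks with bounded $\kappa$, since the reductions in Theorem~\ref{thm:hard} are not planar. We also do not know whether the treewidth can be removed from the exponent of $n$ in Theorem~\ref{thm:tw}. Finally, Lemma~\ref{lem:erase} uses that fuel depends on the gain alone. It would be interesting to find the right analogue of $\kappa$ for batteries whose efficiency varies with their charge.

\end{document}
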